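\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Assump}{Assumption}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}(n)}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{UNEQUAL SELF-WEIGHTS MAKE EXTRAPUSH CONVERGE\\ OVER EVERY STRONGLY CONNECTED NETWORK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ExtraPush is a fixed-step method for consensus optimization over directed networks, and it is known to diverge for some mixing matrices. We ask whether the agents can cure this just by being \emph{selfish}, that is, by keeping more weight for themselves, and how much selfishness this takes. We first show that ExtraPush converges for all smooth convex problems and all small step sizes exactly when the eigenvalues of the mixing matrix lie in an explicit region. Equal selfishness cannot put them there in general, but unequal selfishness always can. For every irreducible column-stochastic matrix of order $n$, the agents can scale their outgoing weights by factors between $e^{-O(\log^3 n)}$ and $1$ so that the spectrum becomes real and simple, with polynomially bounded spectral projectors. The classical Fisher--Fuller construction uses exponentially small factors. Consequently, every strongly connected network has weights with which the unmodified iteration converges at the rate $e^{O(\log^3 n)}/t$, without strong convexity or a boundedness assumption.

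Strong inequality among the agents is unavoidable. On a directed ring of any length, some agent must hold more than one fifth of the stationary distribution, and the $k$th largest share must be $O(1/k^2)$. Chebyshev weights attain this order.
\end{abstract}

\section{Introduction}

Suppose that $n\ge2$ agents, joined by the arcs of a strongly connected directed graph, wish to solve
\begin{equation}\label{problem}
\mathop{\mathrm{minimize}}_{x\in\mathbf R^p}\ f(x)\triangleq\sum_{i=1}^n f_i(x),
\end{equation}
where each $f_i$ is smooth and convex and can be evaluated by agent $i$ alone.

With bi-directional links, Extra \cite{Extra} solves \eqref{problem} with a fixed step size. Zeng and Yin \cite{ZY} combined it with push-sum \cite{Kempe,NO} to obtain \emph{ExtraPush} and \emph{Normalized ExtraPush}, which need only a column-stochastic mixing matrix. DEXTRA of Xi and Khan \cite{XK} is essentially the same iteration, and \cite{ZHW} gives a proximal version.

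The theory of these methods is incomplete. For convex objectives, \cite{ZY} assumes that the iterates are bounded. The linear rates in \cite{ZY,XK} need a form of strong convexity at every agent and a step size in an interval that may be empty. In fact, the proof of \cite[Theorem 4]{ZY} requires, in its notation, $\bar\mu>\sqrt{6c_1}\,\bar L$, whereas $c_1\ge1$ and $\bar\mu\le\bar L$. The difficulty is not only in the proofs: Yuan, Ying, Zhao and Sayed \cite{Yuan} gave a five-agent example that diverges for every step size. Gradient tracking methods \cite{NOS,PushPull} avoid it by changing the iteration and transmitting a second vector.

This note keeps the iteration and starts from two remarks in \cite{ZY}. One is that the agents may be ``selfish'' and take large self-weights, in order to meet a positive definiteness assumption. The other recommends ``democratic'' weights for speed. \emph{Can selfishness alone make ExtraPush converge on every network, and how far from democratic must the weights be?} We prove three results.

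\begin{enumerate}
\item Both algorithms converge for all smooth convex problems and all small step sizes if and only if the mixing matrix satisfies an explicit eigenvalue condition (Theorem \ref{thm:conv}). The condition holds whenever the spectrum is real.
\item Every mixing matrix can be given a real, well-conditioned spectrum by selfishness alone, with no agent scaling down its outgoing weights by more than $e^{O(\log^3n)}$ (Theorem \ref{thm:main}). This is the main result. It yields a quasi-polynomial iteration bound for ExtraPush on every strongly connected network (Corollary \ref{cor}).
\item On a directed ring, the eigenvalue condition forces an inverse-square law on the stationary distribution. The least possible ratio between the largest and smallest outgoing weights has order exactly $n^2$ (Theorem \ref{thm:ring}).
\end{enumerate}

The closest predecessor of the second result is the theorem of Fisher and Fuller \cite{FF}, also proved in \cite{Ballantine}: a real matrix with nonzero leading principal minors has a diagonal scaling with positive simple eigenvalues. Their argument already shows that \emph{some} selfish reweighting has a real spectrum. However, it places the agents on $n$ separated scales, so the spread of the factors is at best exponential in $n$. We know of no earlier subexponential bound. Work on real Laplacian spectra of digraphs treats special structures. Agaev and Chebotarev \cite{AC} study digraphs with ring structure, including the weighted triangle. The sufficient condition of Yu et al.\ \cite{Yu} requires every strongly connected induced subgraph on three or more nodes to be undirected.

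Sections 2 and 3 describe the setting and the reweighting. Section 4 proves the convergence criterion, Section 5 proves the main result, and Section 6 treats the ring. Section 7 states what remains open.

\textbf{Notation:} $\one$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Absolute values of matrices and inequalities between them are entrywise. We often use two facts: $|X|\le N$ implies $\|X\|\le\|N\|$, and a symmetric $N\ge0$ with $Nv\le cv$ for some $v>0$ has $\|N\|\le c$. The symbol $\poly$ denotes a quantity bounded by $n^c$ for an absolute constant $c$. Since $n\ge2$, it absorbs constant factors.

\section{Problem Setup}

\subsection{Network}

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$. A \emph{mixing matrix} for $\mathcal G$ is a column-stochastic matrix $A$ such that $A_{ij}>0$ exactly when $i=j$ or there is an arc from $j$ to $i$. The \emph{democratic} matrix has equal nonzero entries within each column.

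\begin{Assump}
$\mathcal G$ is strongly connected.
\end{Assump}

By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $A$ and all other eigenvalues have modulus less than $1$. Let $\phi>0$ be the stationary distribution, so that $A\phi=\phi$ and $\one^T\phi=1$. Put $\phi_{\min}\triangleq\min_i\phi_i$ and $\Pi\triangleq I-\phi\one^T$. Since $\one\ge\phi$, we have $A^t\one\ge\phi$ for all $t\ge0$.

\subsection{Objective in Matrix Notation}

Agent $i$ holds a copy $x_{(i)}$ of the variable. The matrices $\mathbf x,\nabla\mathbf f(\mathbf x)\in\mathbf R^{n\times p}$ have $i$th rows $x_{(i)}^T$ and $\nabla f_i(x_{(i)})^T$.

\begin{Assump}
Each $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ attains its minimum $f^*$ at some point $x^*$.
\end{Assump}

Both assumptions are in force throughout.

\section{Algorithms and Proposed Weights}

\subsection{Review of ExtraPush and Normalized ExtraPush}

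Let $\bar A\triangleq(I+A)/2$ and $\mathbf g^t\triangleq\nabla\mathbf f(\mathbf x^t)$. Given a step size $\alpha>0$ and any $\mathbf z^0$, both algorithms of \cite{ZY} set $\mathbf z^1=A\mathbf z^0-\alpha\mathbf g^0$ and
\begin{equation}\label{iter}
\left\{\begin{array}{ll}
\mathbf z^{t+1}=2\bar A\mathbf z^t-\bar A\mathbf z^{t-1}-\alpha(\mathbf g^t-\mathbf g^{t-1}),&t\ge1,\\[2pt]
\mathbf x^t=\diag(\mathbf w^t)^{-1}\mathbf z^t,&t\ge0.
\end{array}\right.
\end{equation}
ExtraPush uses $\mathbf w^t=A^t\one$, and Normalized ExtraPush uses $\mathbf w^t=n\phi$. In both cases $w_i^t\ge\phi_{\min}$.

\subsection{Proposed: Unequal Selfishness}

Let agent $j$ multiply all its outgoing weights by $\theta_j\in(0,1]$ and keep the remainder. This gives
\begin{equation}\label{selfish}
A_\theta\triangleq I-(I-A)\Theta,\qquad\Theta\triangleq\diag(\theta).
\end{equation}
It is a mixing matrix for the same graph, with stationary distribution proportional to $(\phi_i/\theta_i)_i$. We run \eqref{iter} with $A_\theta$ in place of $A$ and change nothing else. Our choice of $\theta$ will not depend on the objective.

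\section{A Convergence Criterion for ExtraPush}

Call a mixing matrix \emph{admissible} if each of its eigenvalues $\lambda\ne1$ satisfies
\begin{equation}\label{adm}
\Re\zeta>\frac38+2(\Im\zeta)^2,\qquad\text{where }\zeta\triangleq\frac1{1-\lambda}.
\end{equation}
A real eigenvalue has $\zeta>1/2$, so a mixing matrix with a real spectrum is admissible. Define $G_{-1}=0$, $G_0=\Pi$ and $G_{t+1}=2\bar AG_t-\bar AG_{t-1}$, and let
\[
\chi(A)\triangleq\frac1{\phi_{\min}}\sum_{t\ge0}\big(\|G_t\|+\|A^t\Pi\|\big)\ge1,\qquad
\bar z^t\triangleq\frac1n(\mathbf z^t)^T\one .
\]

\begin{Thm}\label{thm:conv}
The following hold for both ExtraPush and Normalized ExtraPush.
\begin{enumerate}
\item[(i)] If $A$ is admissible, then $\chi=\chi(A)$ is finite. For $0<\alpha\le1/(32L\chi^2)$, all $x_{(i)}^t$ converge to a common minimizer of $f$. With $b\triangleq2\|\mathbf z^0\|_F+\alpha\|\mathbf g^0\|_F+\sqrt n\|x^*\|$,
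\begin{equation}\label{sums}
\sum_{t\ge1}\big(f(\bar z^t)-f^*\big)\le\frac{3b^2}{2\alpha},\qquad
\sum_{t\ge0}\|\mathbf x^t-\one(\bar z^t)^T\|_F^2\le49\chi^2b^2 .
\end{equation}
If the sum $f$ is strongly convex, the convergence is R-linear.
\item[(ii)] If $A$ is not admissible, then for $f_i\equiv0$ the sequence $\mathbf x^t$ fails to converge for almost every $\mathbf z^0$. If some eigenvalue satisfies the strict reverse of \eqref{adm}, then for every objective with bounded gradients and every $\alpha>0$, the iterates grow exponentially from a nonempty open set of starting points.
\end{enumerate}
\end{Thm}

By \eqref{sums}, the objective error and the squared consensus error are $O(1/t)$ for the running averages and $o(1/t)$ for the best iterate so far. The last statement of (ii) covers the Huber loss used in the experiments of \cite{ZY}.

The theorem also shows that \emph{equal} selfishness is eventually harmful. Taking $\theta=\vartheta\one$ replaces $\zeta$ by $\zeta/\vartheta$, so \eqref{adm} becomes $\vartheta\Re\zeta>\frac38\vartheta^2+2(\Im\zeta)^2$. If $A$ has a non-real eigenvalue, this fails for all small $\vartheta$.

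The proof uses the following root condition.

\begin{Lemm}\label{lem:roots}
Let $\lambda\ne1$. Both roots of
\begin{equation}\label{char}
r^2-(1+\lambda)r+\tfrac12(1+\lambda)=(r-1)^2+(1-\lambda)\big(r-\tfrac12\big)=0
\end{equation}
have modulus less than $1$ if and only if \eqref{adm} holds. Some root has modulus greater than $1$ if and only if the strict reverse of \eqref{adm} holds.
\end{Lemm}

\begin{proof}
The point $r=1$ is not a root. The substitution $u=(1+r)/(1-r)$ maps the open unit disc onto $\Re u>0$ and turns \eqref{char} into $(u-1)^2=4-8\zeta$. Thus $u=1\pm v$ with $v^2=4-8\zeta$, and the two cases are $|\Re v|<1$ and $|\Re v|>1$. Finally,
\[
\big((\Re v)^2-1\big)\big(1+(\Im v)^2\big)=3+16(\Im\zeta)^2-8\Re\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
For (i), we combine a small-gain estimate, as in \cite{NOS}, with the view of $\bar z^t$ as an inexact gradient sequence, as in \cite{QuLi}. On the range of $\Pi$, the companion matrix of the recursion for $G_t$ has as its eigenvalues the roots of \eqref{char} for the eigenvalues $\lambda\neq1$ of $A$. Hence $\|G_t\|$ decays geometrically. So does $\|A^t\Pi\|$, and $\chi<\infty$. Write
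\[
c_t=\|\mathbf x^t-\one(\bar z^t)^T\|_F,\qquad s_t=\sqrt n\|\bar z^{t+1}-\bar z^t\|,\qquad\rho_t=\sqrt n\|\bar z^t-x^*\|.
\]

\emph{Step 1: the average.} Column stochasticity and induction give $\bar z^{t+1}=\bar z^t-\frac\alpha n\sum_i\nabla f_i(x^t_{(i)})$. Smoothness and convexity give
\[
f_i(\bar z^{t+1})\le f_i(x^*)+\langle\nabla f_i(x_{(i)}^t),\bar z^{t+1}-x^*\rangle+\tfrac L2\|\bar z^{t+1}-x^t_{(i)}\|^2 .
\]
Summing over $i$, we get
\begin{equation}\label{descent}
2\alpha\big(f(\bar z^{t+1})-f^*\big)\le\rho_t^2-\rho_{t+1}^2-s_t^2+\alpha L(c_t+s_t)^2 .
\end{equation}

\emph{Step 2: the disagreement.} From \eqref{iter},
\begin{align*}
\Pi\mathbf z^t&=(G_t-G_{t-1})\mathbf z^0-\alpha G_{t-1}\mathbf g^0-\alpha\sum_{k=1}^{t-1}G_{t-1-k}(\mathbf g^k-\mathbf g^{k-1}),\\
\mathbf x^t-\one(\bar z^t)^T&=\diag(\mathbf w^t)^{-1}\big(\Pi\mathbf z^t-(\mathbf w^t-n\phi)(\bar z^t)^T\big).
\end{align*}
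Here $\mathbf w^t-n\phi$ equals $A^t\Pi\one$ or $0$. Therefore
\begin{equation}\label{conv}
c_t\le\epsilon_t+\frac{\alpha L}{\phi_{\min}}\sum_{k=1}^{t-1}\|G_{t-1-k}\|\,(c_k+c_{k-1}+s_{k-1}),
\end{equation}
where
\[
\phi_{\min}\epsilon_t\triangleq(\|G_t\|+\|G_{t-1}\|)\|\mathbf z^0\|_F+\alpha\|G_{t-1}\|\|\mathbf g^0\|_F+\|A^t\Pi\|(\sqrt n\|x^*\|+\rho_t).
\]
Let $\tau\ge1$ satisfy $\alpha L\phi_{\min}^{-1}\sum_t\tau^{t+2}\|G_t\|\le1/4$. This holds for $\tau=1$ and for all $\tau$ close to $1$. For a sequence $a$, put $|a|_m^2=\sum_{t=0}^m\tau^{2t}a_t^2$. Young's convolution inequality and \eqref{conv} give $|c|_m\le|\epsilon|_m+\frac14(2|c|_m+|s|_m)$. Since $\alpha L\le1/32$, it follows that
\begin{equation}\label{gain}
|c|_m\le2|\epsilon|_m+\tfrac12|s|_m,\qquad
\alpha L|c+s|_m^2\le8\alpha L|\epsilon|_m^2+\tfrac12|s|_m^2 .
\end{equation}

\emph{Step 3: convergence.} Take $\tau=1$. Then $|\epsilon|_m\le\chi(b+\max_{t\le m}\rho_t)$ and $\rho_0\le b$. Summing \eqref{descent} and using \eqref{gain},
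\[
\rho_{m+1}^2+\tfrac12|s|_m^2+2\alpha\sum_{t=1}^{m+1}\big(f(\bar z^t)-f^*\big)\le\tfrac32b^2+\tfrac12\max_{t\le m}\rho_t^2 .
\]
By induction $\rho_t^2\le3b^2$ for all $t$, so the right side is at most $3b^2$. This gives the first bound in \eqref{sums}. It also gives $|c|_m\le2(1+\sqrt3)\chi b+\frac12\sqrt6\,b\le7\chi b$, which is the second.

The sequence $\bar z^t$ is bounded, and its cluster points are minimizers. Inequality \eqref{descent} holds with any minimizer in place of $x^*$, and its last term is summable. So the distance from $\bar z^t$ to each minimizer converges. Hence $\bar z^t$ converges, and the $x_{(i)}^t$ have the same limit because $c_t\to0$.

Now suppose $f(x)-f^*\ge\frac{n\nu}2\|x-x^*\|^2$ with $\nu>0$. As $\rho_t$ is bounded, $\epsilon_t$ decays geometrically. Choose $\tau>1$ as in Step 2 with $\tau^2\le1+\alpha\nu$ and $\sup_m|\epsilon|_m<\infty$. Multiplying \eqref{descent} by $\tau^{2t}$ and summing gives
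\[
\tau^{2m+2}\rho_{m+1}^2+\tfrac12|s|_m^2\le\rho_0^2+8\alpha L|\epsilon|_m^2 .
\]
With \eqref{gain}, this shows that $\rho_t$ and $c_t$ are $O(\tau^{-t})$.

For (ii), let $y^TA=\lambda y^T$ with $y\ne0$ and $\lambda\ne1$, where the roots $r_1,r_2$ of \eqref{char} satisfy $|r_1|\ge1$. The row vectors $d_t=y^T(\mathbf z^{t+1}-r_2\mathbf z^t)$ obey
\[
d_0=(\lambda-r_2)y^T\mathbf z^0-\alpha y^T\mathbf g^0,\qquad
d_t=r_1d_{t-1}-\alpha y^T(\mathbf g^t-\mathbf g^{t-1}).
\]
Neither $1$ nor $\lambda$ is a root of \eqref{char}. If the gradients vanish, then $d_t=r_1^td_0$ has no limit unless $y^T\mathbf z^0=0$. If $|r_1|>1$ and the gradients are bounded, then $r_1^{-t}d_t$ differs from $(\lambda-r_2)y^T\mathbf z^0$ by an amount bounded independently of $t$ and $\mathbf z^0$. So $d_t$ grows exponentially whenever $\|y^T\mathbf z^0\|$ is large enough. Both conclusions pass to $\mathbf x^t$, since $\mathbf w^t\to n\phi>0$.
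\end{proof}

\section{Convergence over Every Network}

We now state the main result. Its constant does not depend on the entries of $A$, on its mixing time, or on its stationary distribution.

\begin{Thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For every irreducible column-stochastic matrix $A$ of order $n\ge2$, there are factors
\[
e^{-C\log^3n}\le\theta_j\le1,\qquad j=1,\dots,n,
\]
such that $A_\theta$ has $n$ distinct eigenvalues in $(0,1]$, and each of its spectral projectors has norm at most $n^C$.
\end{Thm}

To state the consequence for ExtraPush, let $\gamma>0$ be the spectral gap of Chung's Laplacian of $A$ \cite{Chung}. It is the largest number such that
\begin{equation}\label{gap}
x^T(I-A)\diag(\phi)x\ge\gamma\min_{c\in\mathbf R}\sum_i\phi_i(x_i-c)^2\qquad\text{for all }x\in\mathbf R^n.
\end{equation}

\begin{Cor}\label{cor}
For every mixing matrix $A$, the matrix $A_\theta$ of Theorem \ref{thm:main} is admissible, and
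\[
\chi(A_\theta)\le\frac{e^{O(\log^3n)}}{\phi_{\min}\gamma^2},
\]
where $\phi_{\min}$ and $\gamma$ are those of $A$. Moreover, every strongly connected graph has a mixing matrix with $\chi\le e^{O(\log^3n)}$. With this matrix and $\alpha=1/(32L\chi^2)$, both algorithms satisfy
\[
f\Big(\frac1t\sum_{k=1}^t\bar z^k\Big)-f^*\le e^{O(\log^3n)}\frac{Lb^2}t,\qquad
\frac1t\sum_{k=1}^t\|\mathbf x^k-\one(\bar z^k)^T\|_F^2\le e^{O(\log^3n)}\frac{b^2}t .
\]
\end{Cor}

The proof of Theorem \ref{thm:main} treats many agents at once. Lemma \ref{lem:pave} finds large sets of weakly coupled agents. Lemma \ref{lem:block} gives such a set a real spectrum using factors of only polynomial spread. Lemma \ref{lem:elim} eliminates these sets one after another. Throughout, let
\[
T\triangleq\lceil\log_2n\rceil+3,\qquad K\triangleq768\,T,
\]
so that $8n\le2^T<16n$ and $e^{3T}\le\poly$.

The first lemma is the known paving property of nonnegative matrices; see \cite{BHKW}. We include the short proof.

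\begin{Lemm}\label{lem:pave}
Let $N\ge0$ be symmetric with zero diagonal, and let $k\ge1$. The indices can be colored with $k$ colors so that the matrix $N'$, which keeps only the entries of $N$ that join equal colors, satisfies $\|N'\|\le\|N\|/k$.
\end{Lemm}

\begin{proof}
Joining the Perron vectors of the irreducible components of $N$ gives $v>0$ with $Nv\le\|N\|v$. Take a coloring that minimizes $v^TN'v$. Recoloring a single index $i$ cannot lower this quantity, so $(N'v)_i\le(Nv)_i/k\le\|N\|v_i/k$.
\end{proof}

The next lemma is the key step. We prescribe the eigenvalues on a Cantor-like set and block-diagonalize one binary level at a time. At each level the gaps halve, and by Lemma \ref{lem:pave} so does the coupling, up to a second-order term. Prescribing the eigenvalues and solving for a diagonal correction is an idea from small-divisor theory \cite{Poschel}, and Brouwer's theorem is a standard tool for inverse eigenvalue problems \cite{Chu}.

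\begin{Lemm}\label{lem:block}
Let $B$ be a real matrix of order at most $n$. Suppose $|B|\le N$, where $N$ is symmetric with zero diagonal and $\|N\|\le1/(256T)$. Then there are $r_i\in[e^{-3T},1]$, $\mu_i\in[e^{-3T},\frac12]$ and a matrix $X$ such that
\[
(I-B)\diag(r)=X\diag(\mu)X^{-1},\qquad\|X\|,\|X^{-1}\|\le2,\qquad
\Big|\log\frac{\mu_i}{\mu_j}\Big|\ge\frac1{8n}\quad(i\ne j).
\]
\end{Lemm}

\begin{proof}
\emph{Step 1: majorants and colorings.} We construct symmetric nonnegative matrices $N_0,\dots,N_T$ with zero diagonal such that
\begin{equation}\label{flow}
\delta_s\triangleq2^{s+2}\|N_s\|\le\frac1{16T}\Big(1+\frac1{2T}\Big)^s\le\frac1{8T}.
\end{equation}
Start with $N_0=2N+\frac1{128Tn}(\one\one^T-I)$, which satisfies \eqref{flow}.

Given $N_s$ with $s<T$, iterate the map $R\mapsto2^{s+2}N_s(I+R)^2$ from $R=0$. The iterates are polynomials in $N_s$ and increase entrywise. Their norms stay at most $2\delta_s$, because $\delta_s(1+2\delta_s)^2\le2\delta_s$. Their limit $R_s\ge0$ is symmetric, commutes with $N_s$, and satisfies
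\begin{equation}\label{R}
R_s=2^{s+2}(I+R_s)N_s(I+R_s),\qquad\|R_s\|\le2\delta_s .
\end{equation}
Let $\kappa_s(i)\in\{0,1\}$ be the two-coloring that Lemma \ref{lem:pave} gives for $N_s$. Obtain $N_{s+1}$ from $N_s+N_sR_s$ by deleting the diagonal and all entries with $\kappa_s(i)\ne\kappa_s(j)$. Then $\|N_{s+1}\|\le(\frac12+2\delta_s)\|N_s\|$. Hence $\delta_{s+1}\le\delta_s(1+4\delta_s)$, which proves \eqref{flow}.

Say that a pair $(i,j)$ \emph{splits at level $s$} if $s$ is the first index with $\kappa_s(i)\ne\kappa_s(j)$. By induction, $N_s$ and $R_s$ are block diagonal with respect to the classes defined by $\kappa_0,\dots,\kappa_{s-1}$. If a pair $i\ne j$ never split, we would have $(N_T)_{ij}\ge(N_0)_{ij}\ge1/(128Tn)$. But \eqref{flow} gives $\|N_T\|\le1/(256Tn)$. So every pair $i\neq j$ splits, and $N_T=0$.

\emph{Step 2: the eigenvalues.} Put
\[
\mu_i=\frac12\exp\Big(-\sum_{s=0}^{T-1}\kappa_s(i)(T-s)2^{-s}\Big)\in\big[\tfrac12e^{-2T},\tfrac12\big],\qquad M=\diag(\mu).
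\]
If $(i,j)$ splits at level $s$, then
\[
|\log(\mu_i/\mu_j)|\ge(T-s)2^{-s}-(T-s-1)\sum_{k>s}2^{-k}=2^{-s}\ge\frac1{8n}.
\]
In particular $|\mu_i-\mu_j|\ge2^{-s-1}\max(\mu_i,\mu_j)$. So if $\Delta_s$ is diagonal with $\|\Delta_s\|\le2^{-s-3}$, the matrix $V_s\triangleq(I+\Delta_s)M$ satisfies, on such pairs,
\begin{equation}\label{sep}
|(V_s)_{ii}-(V_s)_{jj}|\ge2^{-s-2}\max(\mu_i,\mu_j).
\end{equation}

\emph{Step 3: a fixed point.} Let $\mathcal K$ be the compact convex set of real tuples $(\Delta_s,Y_s)_{s=0}^{T-1}$ with the following properties. Each $\Delta_s$ is diagonal with $\|\Delta_s\|\le2^{-s-3}$. Each $Y_s$ is supported on the pairs that split at level $s$, and
\begin{equation}\label{Y}
|(Y_s)_{ij}|\le(R_s)_{ij}\frac{\mu_j}{\max(\mu_i,\mu_j)}.
\end{equation}
Thus both $|Y_s|\le R_s$ and $|MY_sM^{-1}|\le R_s$.

Given a tuple in $\mathcal K$, put $E_0=-B(I+\Delta_0)$ and recursively decompose
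\begin{equation}\label{dec}
E_s(I+MY_sM^{-1})=W_s+Z_s,\qquad Z_s=\Sigma_s+E_{s+1}.
\end{equation}
Here $W_s$ holds the entries at pairs that split at level $s$, and $Z_s$ holds the rest. The matrices $\Sigma_s$ and $E_{s+1}$ are the diagonal and off-diagonal parts of $Z_s$. By induction,
\[
|E_s|\le N_s,\qquad|W_s|+|Z_s|\le N_s(I+R_s),\qquad
\|\Sigma_s\|\le\|N_s\|\|R_s\|\le2^{-s-7}.
\]
In particular $E_T=0$. Define a new tuple by
\[
\Delta_s'=-\sum_{k=s}^{T-1}\Sigma_k,\qquad
(Y_s')_{ij}=\frac{(Y_sZ_s-W_s)_{ij}\,\mu_j}{(V_s)_{ii}-(V_s)_{jj}}\quad\text{if $(i,j)$ splits at level $s$},
\]
and $(Y'_s)_{ij}=0$ otherwise. Then $\|\Delta'_s\|\le2^{-s-6}$. By \eqref{R}, $|Y_sZ_s-W_s|\le2^{-s-2}R_s$, so \eqref{sep} shows that $Y_s'$ satisfies \eqref{Y}. We have thus defined a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point.

\emph{Step 4: the similarity.} Work at the fixed point and set $\Delta_T=0$. Then $\Delta_s+\Sigma_s=\Delta_{s+1}$. The matrix $Z_s$ is block diagonal for the classes defined by $\kappa_0,\dots,\kappa_s$, so $Y_sZ_s$ is supported on pairs that split at level $s$. Hence
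\[
V_sY_s-Y_sV_s=(Y_sZ_s-W_s)M
\]
holds in every entry. By \eqref{dec}, $E_sM(I+Y_s)=(W_s+Z_s)M$. Combining these identities,
\[
(V_s+E_sM)(I+Y_s)=(I+Y_s)(V_s+Z_sM)=(I+Y_s)(V_{s+1}+E_{s+1}M).
\]
Put $r=(I+\Delta_0)\mu$, whose entries lie in $[e^{-3T},1]$. Then $V_0+E_0M=(I-B)\diag(r)$, while $V_T+E_TM=M$. So $X=(I+Y_0)\cdots(I+Y_{T-1})$ is the required similarity. Since $\|Y_s\|\le1/(4T)$, we have $\|X\|\le e^{1/4}$ and $\|X^{-1}\|\le(1-\frac1{4T})^{-T}\le\frac43$.
\end{proof}

We next eliminate weakly coupled sets in turn, as is done in fast Laplacian solvers \cite{KLPSS}. Elimination can shrink the remaining diagonal entries very unevenly. A potential function will control the factors $\theta_i$ in spite of this.

\begin{Lemm}\label{lem:elim}
Let $A$ be irreducible and column-stochastic, and let $\Gamma\ge e^{3T}$. There are factors
\begin{equation}\label{thetabound}
\exp\big(-4K\log\Gamma\,\log(2n)\big)\le\theta_i\le1
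\end{equation}
and an ordering of the agents for which
\[
(I-A)\Theta=\mathcal L\Lambda\,\mathcal U,\qquad\Lambda=\diag(H_1,\dots,H_k,H_{k+1}).
\]
Here $H_{k+1}$ is the $1\times1$ zero matrix, and $\mathcal L$ and $\mathcal U$ are block lower and block upper triangular with identity diagonal blocks. There are scales $\sigma_1,\dots,\sigma_k\in(0,1]$ with $\sigma_{j+1}\le\sigma_j/\Gamma$ such that:
\begin{enumerate}
\item[(a)] for $j\le k$, $H_j=\sigma_jX_j\diag(\mu^{(j)})X_j^{-1}$, where $\|X_j\|\|X_j^{-1}\|\le\poly$ and $\mu^{(j)}$ has the range and separation stated in Lemma \ref{lem:block};
\item[(b)] $\|\mathcal L\|,\|\mathcal L^{-1}\|\le\poly$ and $\|\mathcal U-I\|\le\poly/\Gamma$.
\end{enumerate}
The exponents in $\poly$ do not depend on $\Gamma$.
\end{Lemm}

\begin{proof}
Put $\eta=1/\log\Gamma$ and $a=\eta/(4K)$. We maintain a set $S$ of remaining agents and an irreducible matrix $Q$ on $S$ with nonpositive off-diagonal entries and zero column sums. We also maintain caps $\vartheta_i\in(0,1]$, which will be upper bounds for the final $\theta_i$, such that
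\begin{equation}\label{potential}
\sum_{i\in S}\vartheta_i^{-a}\le n .
\end{equation}
Initially $S=\{1,\dots,n\}$, $Q=I-A$ and $\vartheta_i=1$. While $|S|\ge2$, perform Steps 1 and 2.

\emph{Step 1: choosing a scale and a block.} Let $q_i=Q_{ii}>0$, and define
\[
\Phi(x)=\sum_{i\in S:\ \vartheta_iq_i\ge x}\vartheta_i^{-a}.
\]
Choose $\sigma>0$ to maximize $x^\eta\Phi(x)$. It is one of the numbers $\vartheta_iq_i$.

Write $Q=(I-P)\diag(q)$, where $P$ is column-stochastic with zero diagonal. The vector $\pi=\sum_{m\ge0}(P/2)^m\one$ satisfies $1\le\pi_i\le2n$ and $P\pi\le2\pi$. Put $v_i=\sqrt{\pi_i}$ and $\tilde P=\diag(v)^{-1}P\diag(v)$. Then $\tilde Pv\le2v$ and $\tilde P^Tv=v$, so $N=\tilde P+\tilde P^T$ has norm at most $3$.

Apply Lemma \ref{lem:pave} to $N$ with $K$ colors. Intersecting a suitable color class with $\{i:\vartheta_iq_i\ge\sigma\}$ gives a nonempty set $F$ such that
\begin{equation}\label{F}
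\sum_{i\in F}\vartheta_i^{-a}\ge\frac{\Phi(\sigma)}K,\qquad\|N_{FF}\|\le\frac3K=\frac1{256T}.
\end{equation}
The spectral radius of $P_{FF}$ is less than $1$, so $S'=S\setminus F$ is nonempty. Apply Lemma \ref{lem:block} to $B=\tilde P_{FF}$, and fix
\[
\theta_i=\sigma r_i/q_i\le\vartheta_i\qquad(i\in F).
\]
The block $H=Q_{FF}\Theta_{FF}=\sigma(I-P_{FF})\diag(r)$ satisfies (a), with the similarity $\diag(v_F)X$.

\emph{Step 2: lowering the caps and eliminating.} For all $i\in S$, let $\vartheta_i'=\min\{\vartheta_i,\sigma/(\Gamma q_i)\}$. The choice of $\sigma$ gives $\Phi(\sigma y/\Gamma)\le(\Gamma/y)^\eta\Phi(\sigma)=e\,y^{-\eta}\Phi(\sigma)$ for $y>0$. Hence
\[
\sum_{i\in S}\big((\vartheta_i')^{-a}-\vartheta_i^{-a}\big)
=\int_1^\infty ay^{a-1}\Phi(\sigma y/\Gamma)\,dy
\le\frac{e\,\Phi(\sigma)}{4K-1}\le\frac{\Phi(\sigma)}K .
\]
By \eqref{F}, removing $F$ lowers the sum by at least this amount. So \eqref{potential} holds for $S'$ and $\vartheta'$. The same estimate gives $\sum_{i\in S}(\vartheta_i')^{-a}\le2n$. For $i\in F$ we have $\theta_i\ge\vartheta'_i$, because $r_i\ge1/\Gamma$. Thus $\theta_i\ge(2n)^{-1/a}$, which is \eqref{thetabound}.

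Pass to $S'$, $\vartheta'$ and the Schur complement
\[
Q'=Q_{S'S'}-Q_{S'F}Q_{FF}^{-1}Q_{FS'} .
\]
It has zero column sums. Since $Q_{FF}^{-1}=\diag(q_F)^{-1}\sum_mP_{FF}^m\ge0$, we have $Q'\le Q_{S'S'}$. Every path between distinct agents of $S'$ with interior in $F$ produces a negative entry of $Q'$, so $Q'$ is irreducible. Also $\vartheta'_iQ'_{ii}\le\sigma/\Gamma$, so the next scale is at most $\sigma/\Gamma$.

When one agent $i$ remains, set $\theta_i=\vartheta_i$. It satisfies \eqref{thetabound} by \eqref{potential}, and the remaining $1\times1$ matrix is zero.

\emph{Step 3: the factorization.} Column scaling commutes with taking Schur complements. So block Gaussian elimination of $(I-A)\Theta$, in the order just found, has the blocks $H$ as its pivots. In the notation of one stage, the off-diagonal block column of $\mathcal L$ and block row of $\mathcal U$ are
\[
Q_{S'F}Q_{FF}^{-1}\qquad\text{and}\qquad H^{-1}Q_{FS'}\Theta_{S'S'} .
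\]
The first is nonpositive with column sums $-1$, because $\one^TQ_{S'F}=-\one^TQ_{FF}$. Thus $I-\mathcal L$ is nonnegative and nilpotent, with column sums at most $1$. This bounds $\mathcal L$ and $\mathcal L^{-1}=\sum_{m<n}(I-\mathcal L)^m$. In the second, $\|H^{-1}\|\le\poly/\sigma$ by (a). The entries in column $i$ of $Q_{FS'}\Theta_{S'S'}$ have modulus at most $q_i\theta_i\le q_i\vartheta_i'\le\sigma/\Gamma$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:elim} with $\Gamma=n^c$, where $c$ is a sufficiently large absolute constant. No exponent hidden in $\poly$ below depends on $c$. Since $K=O(\log n)$, \eqref{thetabound} gives $\theta_i\ge e^{-O(\log^3n)}$.

\emph{Step 1: disjoint discs.} The matrix $B_0=\mathcal L\Lambda$ is block lower triangular and has the eigenvalues of $\Lambda$. These are $0$ and $n-1$ numbers $\beta=\sigma_j\mu_i^{(j)}\in(0,\frac12]$, whose logarithms differ pairwise by at least $1/(8n)$. Any two of them satisfy $|\beta-\beta'|\ge\max(\beta,\beta')/(16n)$. So the closed discs $|\ell-\beta|\le\beta/(32n)$ are disjoint, and they do not contain $0$.

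Fix one disc, centered at an eigenvalue of $H_j$, and a point $\ell$ on its boundary. Then $\sigma_j/\poly\le|\ell|\le\sigma_j$, and (a) gives
\begin{equation}\label{three}
\|(H_j-\ell I)^{-1}\|\le\frac{\poly}{|\ell|},\qquad
\|\ell H_i^{-1}\|\le\frac{\poly}\Gamma\ \ (i<j),\qquad
\|\ell^{-1}H_i\|\le\frac{\poly}\Gamma\ \ (i>j).
\end{equation}

\emph{Step 2: the resolvent of $B_0$.} Let
\[
\Psi=\diag\big(H_1^{-1},\dots,H_{j-1}^{-1},(H_j-\ell I)^{-1},-\ell^{-1}I\big),
\]
so that $|\ell|\|\Psi\|\le\poly$. Group the blocks into those before $j$, block $j$, and those after $j$, and number the groups $1,2,3$. The first group may be empty. By \eqref{three} and (b),
\[
(B_0-\ell I)\Psi=J+J',\qquad
J=\begin{pmatrix}\mathcal L_{11}&0&0\\ \mathcal L_{21}&I&0\\ \mathcal L_{31}&\mathcal L_{32}H_j(H_j-\ell I)^{-1}&I\end{pmatrix},\qquad
\|J'\|\le\frac{\poly}\Gamma .
\]
All blocks of $J$ have norm at most $\poly$. So does $\mathcal L_{11}^{-1}$, which is a submatrix of $\mathcal L^{-1}$. Hence $\|J^{-1}\|\le\poly$. For large $c$ we have $\|J^{-1}J'\|\le\frac12$, and therefore
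\begin{equation}\label{res}
|\ell|\,\|(B_0-\ell I)^{-1}\|=|\ell|\,\|\Psi(J+J')^{-1}\|\le\poly .
\end{equation}

\emph{Step 3: restoring $\mathcal U$.} For $0\le\tau\le1$, let $B_\tau=B_0(I+\tau(\mathcal U-I))$, so that $B_1=(I-A)\Theta$. Then
\[
B_\tau-\ell I=(B_0-\ell I)\Big[I+\tau\big(I+\ell(B_0-\ell I)^{-1}\big)(\mathcal U-I)\Big].
\]
By \eqref{res} and (b), the bracket is within $\frac12$ of $I$ when $c$ is large. So no eigenvalue of $B_\tau$ meets the boundary of any disc, and \eqref{res} holds for $B_1$ with an extra factor $2$.

Each disc therefore contains exactly one eigenvalue of $B_1$, counted with multiplicity. This eigenvalue is real, because $B_1$ is real and the disc is symmetric about the real axis. It lies in $(0,1)$. Its spectral projector is the contour integral of the resolvent around the disc, and so has norm at most $\poly$. The remaining eigenvalue is $0$, and its projector is $I$ minus the sum of the others. Since $A_\theta=I-B_1$, the theorem follows.
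\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The spectrum of $A_\theta$ is real, so $A_\theta$ is admissible. Let $(I-A)\Theta v=\ell v$ with $\ell>0$ and $v\ne0$ real. Put $m_i=\phi_i/\theta_i$ and $x_i=v_i/m_i$. Then $\sum_im_ix_i=\one^Tv=0$, and \eqref{gap} gives
\[
\ell\sum_im_ix_i^2=x^T(I-A)\diag(\phi)x\ge\gamma\theta_{\min}\min_c\sum_im_i(x_i-c)^2=\gamma\theta_{\min}\sum_im_ix_i^2 .
\]
So every eigenvalue $\lambda\ne1$ of $A_\theta$ lies in $(0,1-\delta]$, where $\delta=\gamma\theta_{\min}$.

For such $\lambda$, the roots $r_1,r_2$ of \eqref{char} are conjugate, with modulus $\sqrt{(1+\lambda)/2}\le1-\delta/4$. On the eigenspace of $\lambda$, the matrix $G_t$ formed from $A_\theta$ acts as $\sum_{k=0}^tr_1^kr_2^{t-k}$, which has modulus at most $(t+1)(1-\delta/4)^t$. The stationary distribution of $A_\theta$ has entries at least $\phi_{\min}\theta_{\min}$. Summing over $t$ and over the projectors,
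\[
\chi(A_\theta)\le\frac{n^{C+1}}{\phi_{\min}\theta_{\min}}\Big(\frac{16}{\delta^2}+\frac1\delta\Big)\le\frac{17\,n^{C+1}}{\phi_{\min}\gamma^2\theta_{\min}^3}.
\]
This is the first claim.

Given only $\mathcal G$, choose for each arc a simple directed cycle through it, and take the permutation matrix that rotates this cycle. Let $A$ be the average of these matrices and $I$. It is a doubly stochastic mixing matrix whose nonzero entries are at least $n^{-2}$, and $\phi_{\min}=1/n$. Cauchy--Schwarz along a path from a smallest to a largest entry of $x$ gives
\[
x^T(I-A)x=\frac12\sum_{i,j}A_{ij}(x_i-x_j)^2\ge\frac{(\max_ix_i-\min_ix_i)^2}{2n^3}.
\]
Since $\min_c\sum_i(x_i-c)^2\le\frac n4(\max_ix_i-\min_ix_i)^2$, we get $\gamma\ge n^{-4}$. Hence $\chi(A_\theta)\le e^{O(\log^3n)}$. The two rates follow from \eqref{sums} and the convexity of $f$.
\end{proof}

\section{The Directed Ring}

We now show that the factors must be far from equal even on the simplest directed network. Let $n\ge3$. On the directed ring, agent $j$ sends a weight $\omega_j\in(0,1)$ to agent $j+1$ (mod $n$) and keeps $1-\omega_j$. Then
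\[
\phi_j=\frac1{\Omega\,\omega_j},\qquad\text{where }\Omega\triangleq\sum_j\frac1{\omega_j}.
\]
Expanding the determinant shows that the eigenvalues $\ell$ of $I-A$, with multiplicity, are the roots of
\begin{equation}\label{ring}
\prod_{j=1}^n(1-\ell/\omega_j)=1 .
\end{equation}
Let $\phi_{(1)}\ge\dots\ge\phi_{(n)}$ be the sorted entries of $\phi$.

\begin{Thm}\label{thm:ring}
On the directed ring with $n\ge3$ agents, the following hold.
\begin{enumerate}
\item[(i)] Equal weights $\omega_1=\dots=\omega_n$ are never admissible.
\item[(ii)] Every admissible mixing matrix satisfies
\[
\phi_{(1)}>\frac15,\qquad\phi_{(k)}\le\frac{160}{k^2}\quad(1\le k\le n),\qquad
\frac{\max_j\omega_j}{\min_j\omega_j}>\frac{n^2}{800}.
\]
\item[(iii)] The weights $\omega_j=\sin^2\frac{(2j-1)\pi}{4n}$ are admissible. They give $\phi_{(k)}\ge2/(\pi^2k^2)$ for all $k$, and $\max_j\omega_j/\min_j\omega_j<2n^2$.
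\end{enumerate}
\end{Thm}

The democratic ring has $\omega_j=\frac12$, and its selfish reweightings have $\omega_j=\theta_j/2$. So the lower bound on $\theta_j$ in Theorem \ref{thm:main} cannot be raised above $800/n^2$.

We use the sharp form of Landau's theorem \cite{Hempel,Jenkins}: \emph{if $h$ is holomorphic in the unit disc and omits the values $0$ and $1$, then}
\begin{equation}\label{landau}
|h'(0)|\le2|h(0)|\big(\big|\log|h(0)|\big|+c_0\big),\qquad c_0=4.3768\ldots
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ring}]
(i) If all weights equal $\omega$, one eigenvalue has $\zeta=(1+\mathrm i\cot(\pi/n))/(2\omega)$. Condition \eqref{adm} then reads $\cot^2(\pi/n)<\omega-\frac34\omega^2$. The left side is at least $\frac13$, and the right side is at most $\frac13$.

(ii) Condition \eqref{adm} implies $\Re\zeta>\sqrt3\,|\Im\zeta|$, and so $\Re\zeta^2>0$. Let $e_m$ and $p_m$ be the elementary symmetric polynomials and power sums of $\phi$. In the variable $y=\Omega\ell$, the nonzero roots of \eqref{ring} are those of $1-e_2y+e_3y^2-\cdots$. By Newton's identities and the Cauchy--Schwarz bound $p_3\ge p_2^2$,
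\[
0<\sum_{\ell\ne0}(\Omega\ell)^{-2}=e_2^2-2e_3=\frac{3p_2^2+6p_2-8p_3-1}{12}\le\frac{(5p_2-1)(1-p_2)}{12}.
\]
Hence $\phi_{(1)}\ge p_2>\frac15$.

For the second bound, consider
\[
h(s)=\prod_{j=1}^n\Big(1+\frac{2s^2}{\omega_j(1+2s)}\Big),\qquad\Re s>0 .
\]
It omits $0$, since the roots of $2s^2+2\omega_js+\omega_j$ have negative real parts. It also omits $1$. Otherwise, by \eqref{ring}, $\ell=-2s^2/(1+2s)$ would be a nonzero eigenvalue of $I-A$. Then $r=1+s$ would solve \eqref{char} for $\lambda=1-\ell$ with $|r|>1$, contrary to Lemma \ref{lem:roots}.

For real $s>0$, apply \eqref{landau} to $u\mapsto h\big(s\frac{1+u}{1-u}\big)$. As $h(s)>1$, this gives $sh'(s)/h(s)\le\log h(s)+c_0$. In other words, $(\log h(s)+c_0)/s$ is nonincreasing on $(0,\infty)$. Compare its values at
\[
s_1=\Omega^{-1/2}\qquad\text{and}\qquad s_2=(\Omega\phi_{(k)})^{-1/2}\ge s_1 .
\]
We have $\log h(s_1)\le2s_1^2\Omega=2$. The number $s_2^2<1$ is the $k$th smallest weight, so $k$ factors of $h(s_2)$ are at least $\frac53$, and the others exceed $1$. Therefore
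\[
k\log\tfrac53\le\frac{s_2}{s_1}(2+c_0)=\frac{2+c_0}{\sqrt{\phi_{(k)}}},
\]
which gives $\phi_{(k)}\le160/k^2$. The third bound follows because $\max_j\omega_j/\min_j\omega_j=\phi_{(1)}/\phi_{(n)}$.

(iii) For these weights, the left side of \eqref{ring} is $\mathcal T_n(1-2\ell)$, where $\mathcal T_n$ is the Chebyshev polynomial of the first kind. All solutions of $\mathcal T_n=1$ are real, so $A$ is admissible. Differentiating at $\ell=0$ gives $\Omega=2\mathcal T_n'(1)=2n^2$. Hence
\[
\phi_{(k)}=\frac1{2n^2\omega_k}\ge\frac8{\pi^2(2k-1)^2}\ge\frac2{\pi^2k^2},\qquad
\frac{\omega_n}{\omega_1}=\cot^2\frac\pi{4n}<2n^2.\qedhere
\]
\end{proof}

\section{Conclusion}

No strongly connected network is an obstacle to ExtraPush. Whether the method solves all smooth convex problems with small steps depends only on the spectrum of the mixing matrix, and self-weights alone can always repair that spectrum at a quasi-polynomial cost. The self-weights must in general be very unequal, and on the ring we have found the exact order of the inequality.

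Two questions remain. First, the worst-case spread of the factors lies between order $n^2$ and $e^{O(\log^3n)}$, and we do not know whether a polynomial spread always suffices. Second, Theorem \ref{thm:main} is an existence result. Its proof uses the whole matrix and Brouwer's theorem, and its constants are large, so we do not claim a practical advantage over gradient tracking. It would be useful to compute suitable factors efficiently and in a decentralized way.

\begin{thebibliography}{99}\small

\bibitem{AC} R. Agaev and P. Chebotarev, Which digraphs with ring structure are essentially cyclic?, \emph{Adv. Appl. Math.}, 45 (2010), 232--251.

\bibitem{Ballantine} C.S. Ballantine, Stabilization by a diagonal matrix, \emph{Proc. Amer. Math. Soc.}, 25 (1970), 728--734.

\bibitem{BHKW} K. Berman, H. Halpern, V. Kaftal and G. Weiss, Matrix norm inequalities and the relative Dixmier property, \emph{Integral Equations Operator Theory}, 11 (1988), 28--48.

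\bibitem{Chu} M.T. Chu, Inverse eigenvalue problems, \emph{SIAM Rev.}, 40 (1998), 1--39.

\bibitem{Chung} F. Chung, Laplacians and the Cheeger inequality for directed graphs, \emph{Ann. Comb.}, 9 (2005), 1--19.

\bibitem{FF} M.E. Fisher and A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, \emph{Proc. Cambridge Philos. Soc.}, 54 (1958), 417--425.

\bibitem{Hempel} J.A. Hempel, The Poincar\'e metric on the twice punctured plane and the theorems of Landau and Schottky, \emph{J. London Math. Soc. (2)}, 20 (1979), 435--445.

\bibitem{Jenkins} J.A. Jenkins, On explicit bounds in Landau's theorem II, \emph{Canad. J. Math.}, 33 (1981), 559--562.

\bibitem{Kempe} D. Kempe, A. Dobra and J. Gehrke, Gossip-based computation of aggregate information, \emph{Proc. 44th IEEE FOCS}, 2003, 482--491.

\bibitem{KLPSS} R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva and D.A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, \emph{Proc. 48th ACM STOC}, 2016, 842--850.

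\bibitem{NO} A. Nedi\'c and A. Olshevsky, Distributed optimization over time-varying directed graphs, \emph{IEEE Trans. Automat. Control}, 60 (2015), 601--615.

\bibitem{NOS} A. Nedi\'c, A. Olshevsky and W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, \emph{SIAM J. Optim.}, 27 (2017), 2597--2633.

\bibitem{Poschel} J. P\"oschel, Examples of discrete Schr\"odinger operators with pure point spectrum, \emph{Comm. Math. Phys.}, 88 (1983), 447--463.

\bibitem{PushPull} S. Pu, W. Shi, J. Xu and A. Nedi\'c, A push-pull gradient method for distributed optimization in networks, arXiv:1803.07588, 2018.

\bibitem{QuLi} G. Qu and N. Li, Harnessing smoothness to accelerate distributed optimization, \emph{IEEE Trans. Control Netw. Syst.}, 5 (2018), 1245--1260.

\bibitem{Extra} W. Shi, Q. Ling, G. Wu and W. Yin, EXTRA: an exact first-order algorithm for decentralized consensus optimization, \emph{SIAM J. Optim.}, 25 (2015), 944--966.

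\bibitem{XK} C. Xi and U.A. Khan, On the linear convergence of distributed optimization over directed graphs, arXiv:1510.02149, 2015.

\bibitem{Yu} T. Yu, S. Wang, M. Xue, Y. Song and D.J. Hill, On directed graphs with real Laplacian spectra, arXiv:2508.05150, 2025.

\bibitem{Yuan} K. Yuan, B. Ying, X. Zhao and A.H. Sayed, Exact diffusion for distributed optimization and learning, Part I: Algorithm development, arXiv:1702.05122, 2017.

\bibitem{ZHW} J. Zeng, T. He and M. Wang, A fast proximal gradient algorithm for decentralized composite optimization over directed networks, arXiv:1609.03784, 2016.

\bibitem{ZY} J. Zeng and W. Yin, ExtraPush for convex smooth decentralized optimization over directed networks, \emph{J. Comput. Math.}, 35:4 (2017); arXiv:1511.02942.

\end{thebibliography}

\end{document}
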